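# Convex Parts and the Complexity of Level Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson represented a Lipschitz function on $[0,1]^n$ by a network that adds, with a common weight, indicators of unions of convex parts. He obtained uniform error $\varepsilon$ with $O(\varepsilon^{-n})$ parts. We allow the parts to be arbitrary convex polyhedra, and leave the common weight and the bias free. For $n\ge6$ and smoothness $0<s\le2$ we show that the number of parts needed has exact order

$$\varepsilon^{-2/s}.$$

If only $N$ unions are allowed, with $N$ between suitable multiples of $\varepsilon^{-1}$ and $\varepsilon^{-2/s}$, and the parts of a union may not overlap, the order becomes

$$\varepsilon^{-n/s}N^{1-n/2}$$

up to a logarithmic factor. For $n\ge7$ an explicit example shows that $\varepsilon^{-2/s}$ is also the exact order for linear combinations of indicators of convex polyhedra with unrestricted real weights. First-layer nodes are not counted.

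## 1 INTRODUCTION

We ask how many convex parts a feedforward network needs in order to represent a function to a given accuracy. In Williamson's network [16] the first layer forms half-spaces and the second intersects them into *parts*. The third takes unions of parts, and the output adds the results. He proved that $O(\varepsilon^{-n})$ nodes suffice for a Lipschitz function, and asked whether the construction can profit from smoothness. In high dimension we determine the least possible size of the second layer, for every smoothness.

Later constructions for Lipschitz functions also use $O(\varepsilon^{-n})$ boxes [12] or half-spaces [17]. For a single convex partition and twice differentiable functions, Davydov found the optimal order $\varepsilon^{-(n+1)/2}$ [5, 6]. A fixed number of overlaid partitions is studied in [7]. The lower bounds of [12] depend on the width of the first layer or on the number of parameters, and we restrict neither. Our upper bound is elementary. The contribution of this paper lies in the matching lower bounds, which to our knowledge are new. Table 1 summarizes the Lipschitz case.

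Table 1: Number of parts for Lipschitz functions.

| Network | Parts | Range |
|---|---|---|
| Unions of rectangles [16] | $O(\varepsilon^{-n})$ | all $n$ |
| $C_0/\varepsilon$ unions, no overlap within a union, common weight | $\varepsilon^{-n/2-1}$, up to a logarithmic factor | $n\ge6$ |
| Arbitrary unions, common weight | $\asymp\varepsilon^{-2}$ | $n\ge6$ |
| No unions, arbitrary real weights | $\asymp\varepsilon^{-2}$ | $n\ge7$ |

Let $\Omega=[0,1]^n$, and write $s=s_0+\alpha$ with $s_0$ an integer and $0<\alpha\le1$. The class $F_s$ consists of the functions on $\Omega$ whose derivatives of order at most $s_0$ are bounded by 1, and whose derivatives of order $s_0$ are $\alpha$-Hölder with constant 1. Thus $F_1$ is the Lipschitz class. The error of an approximation $g$ is $\sup_\Omega|f-g|$.

Positive constants $c,C,C_0$ and implied constants depend only on $n$ and $s$, and $\varepsilon$ is always sufficiently small. We write $|A|$ for volume and $B$ for the closed unit ball.

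## 2 ε-ENTROPY OF CONVEX SETS

We need two results on convex bodies. The first is Bronshtein's [3].

**Theorem 1** *For $0<\delta<1$, the convex bodies contained in $2nB$ have a $\delta$-net in the Hausdorff metric consisting of at most $\exp(C\delta^{-(n-1)/2})$ convex bodies.*

The second is due to Arya and Mount [1, Theorem 1].

**Theorem 2** *A convex body $A\subset\mathbf R^n$ of width at least $\delta$ in every direction is within Hausdorff distance $\delta$ of a polytope with at most $C(|A|^{1/n}/\delta)^{(n-1)/2}$ facets.*

We also use John's theorem [14]: every convex body has an affine image lying between $B$ and $nB$.

Counting bits falls short of the answer. By Theorem 1, describing each of $K$ parts to accuracy $c/K$ takes $O(K^{(n+1)/2})$ bits. Comparison with the $\varepsilon$-entropy of $F_s$, which has order $\varepsilon^{-n/s}$ [11], leads only to the exponent $2n/(s(n+1))$. This is below $2/s$ in every dimension.

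## 3 A REPRESENTATION BASED ON CONVEX ABOVE SETS

A *network* is a function

$$g=b+\sum_{j=1}^N a_j\mathbf 1_{U_j},\qquad U_j=\bigcup_{i=1}^{\nu_j}P_{ij},\qquad \nu_j\ge1. \tag{1}$$

Each part $P_{ij}$ is the intersection of $\Omega$ with finitely many open or closed half-spaces. The number of parts is $K=\sum_j\nu_j$, so a part used in several unions is counted in each. Equation (8) of [16] is the case $a_j=1/N$, $b=1/(2N)$.

We consider the least $K$ that gives error at most $\varepsilon$ for every $f\in F_s$, in three classes of networks.

- $K_\cup(\varepsilon)$: the $a_j$ have a common value.
- $K_\sqcup(\varepsilon,N)$: in addition there are at most $N$ unions, and the parts of each union have disjoint interiors.
- $K_{\rm lin}(\varepsilon)$: every $\nu_j=1$, and the $a_j$ are arbitrary.

The construction applies Williamson's above sets $\{h\ge t\}$ after subtracting a paraboloid. This is the classical way of writing a smooth function as a difference of convex functions [10].

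**Theorem 3** *Let $0<s\le2$. Then $K_\cup(\varepsilon)$ and $K_{\rm lin}(\varepsilon)$ are at most $C\varepsilon^{-2/s}$. There is a $C_0$ such that*

$$K_\sqcup(\varepsilon,N)\le C\varepsilon^{-n/s}N^{1-n/2}\qquad\text{for } C_0\varepsilon^{-1}\le N\le C_0\varepsilon^{-2/s}. \tag{2}$$

*Proof.* Extend $f$ to $\mathbf R^n$ with comparable norm [15], and convolve it with an even smooth kernel at scale $c\varepsilon^{1/s}$. The result $f_1$ is within $\varepsilon/4$ of $f$, and its Hessian has norm at most $H=C\varepsilon^{1-2/s}$.

Partition $\Omega$ into $l^n$ equal half-open cubes. On the cube with lowest corner $v$, put $q_j(x)=\frac H2(x_j-v_j)^2$. Then $f_1-\sum_jq_j$ is concave on each cube. Approximate it to within $\varepsilon/4$ by a function $q_0$ that is, on each cube, a minimum of finitely many affine functions.

Every above set of $q_0,\dots,q_n$ is a disjoint union of at most $l^n$ parts. Put $a=\varepsilon/(2n+2)$. Each $q_j$ is within $a$ of a constant plus $a\sum_k\mathbf 1_{\{q_j\ge ka\}}$, where $ka$ runs through the multiples of $a$ between $\inf q_j$ and $\sup q_j$. Adding these approximations gives error at most $\varepsilon$ with at most

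$$C(1+H/l^2)/a\le \tfrac12C_0\left(\varepsilon^{-1}+\varepsilon^{-2/s}l^{-2}\right)$$

unions. Take $l=1$ for the first assertion and $l=\lceil(C_0\varepsilon^{-2/s}/N)^{1/2}\rceil$ for (2). ∎

## 4 NUMBER OF PARTS NEEDED IN THE NETWORK

Our two main results show that Theorem 3 is sharp in high dimension.

**Theorem 4** *Let $n\ge6$, $0<s\le2$ and $\beta=\frac12+\frac2{n-1}<1$. For each small $\varepsilon$ there is an $f\in F_s$ such that every network with a common weight and error at most $\varepsilon$ satisfies*

$$N^{1-\beta}K^\beta\ge c\,\varepsilon^{-2/s}. \tag{3}$$

*In particular $K_\cup(\varepsilon)\asymp\varepsilon^{-2/s}$. If the parts of each union have disjoint interiors, then also*

$$K\ge c\,\varepsilon^{-n/s}N^{1-n/2}\left(\log\tfrac1\varepsilon\right)^{-n/(n-1)}. \tag{4}$$

**Theorem 5** *Let $0<s\le2$, $p\in\{2,3\}$ and $n\ge2p+1$. Write the first $2p+1$ coordinates as $(x,y,z)\in\mathbf R^p\times\mathbf R^p\times\mathbf R$, and put*

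$$f=4\varepsilon\cos(\lambda Q),\qquad Q=z+\tfrac12|x|^2-\tfrac12|y|^2. \tag{5}$$

*Here $\lambda=2\pi\lfloor c\varepsilon^{-1/s}\rfloor$, with $c$ small enough that $f\in F_s$. Any network with all $\nu_j=1$, arbitrary real weights and error at most $\varepsilon$ has $K\ge c\lambda^2$ if $p=3$, and $K\ge c\lambda^2/\log\lambda$ if $p=2$. In particular $K_{\rm lin}(\varepsilon)\asymp\varepsilon^{-2/s}$ for $n\ge7$.*

Smoothness beyond $s=2$ brings no further gain. A network has at most $2K$ breakpoints on any line, so the function $x_1$ needs $K\ge c/\varepsilon$. By Theorem 3, both $K_\cup$ and $K_{\rm lin}$ therefore have order $1/\varepsilon$ for all $s\ge2$.

### 4.1 UNIONS OF CONVEX SETS

For a convex set $A$ with a marked point $o\in A$, put $A^t=(1-t)A+to$. Shrinking $\nu$ sets in this way obviously removes volume $O(\nu t)$ from their union. The key to Theorem 4 is that $\nu$ can be replaced by $\sqrt\nu$, even locally. The estimate resembles the Solyanik estimates of [9], but allows sets of arbitrary shape and orientation.

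**Lemma 1** *Let $A_1,\dots,A_\nu\subset\Omega$ be convex bodies with marked points $o_i$, and let $0<t<1$. For every cube $S$ of side $r\le1$,*

$$\Big|S\cap\Big(\bigcup_iA_i\setminus\bigcup_iA_i^t\Big)\Big|\le C\sqrt\nu\,t\,r^{n-1}.$$

*Proof.* Call the set $X$, and partition it into measurable sets $X_i\subset A_i$. We may assume $t\le r/8$. Put $k=\lfloor r/(4t)\rfloor$ and $\tau=kt\le r/4$.

Let $h_i(x)=(1-t)x+to_i$. The iterated images $h_i^l(X_i)$, $0\le l<k$, are disjoint, since they lie in the successive shells $h_i^l(A_i)\setminus h_i^{l+1}(A_i)$. Define

$$Y_i=(1-\tau)\bigcup_{0\le l<k}h_i^l(X_i)+\tau o_i\subset A_i^\tau.$$

Then $|Y_i|\ge k(1-\tau)^{2n}|X_i|\ge2^{-n}k|X_i|$, and $Y_i$ lies within distance $r\sqrt n$ of $S$.

For $0\le l<k$ put

$$Z_{il}=\left\{\left(x+\tfrac lk(y-x),\ y-x\right):x\in X_i,\ y\in Y_i\right\}\subset\mathbf R^{2n}.$$

The linear map used here has determinant 1, so $|Z_{il}|=|X_i||Y_i|$. All these sets lie in one ball of radius $Cr$.

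They are also pairwise disjoint. Suppose $(x,y,i,l)$ and $(x',y',i',l')$ give the same point. If $l=l'$, then $x=x'$ and so $i=i'$. If, say, $l>l'$, then $x'=(1-\sigma)x+\sigma y$ with $\sigma=(l-l')/k\ge1/k$. As $x\in A_i$ and $y\in A_i^\tau$, this gives $x'\in A_i^{\sigma\tau}\subset A_i^t$, contrary to $x'\in X$.

Adding volumes gives $k^2\sum_i|X_i|^2\le Cr^{2n}$. By Cauchy–Schwarz, $|X|\le C\sqrt\nu\,r^n/k$, and $k\ge r/(8t)$. ∎

Now divide $\Omega$ into $m^n$ equal *cells*, with $m$ large. The next lemma is proved by Dudley's chaining method [8].

**Lemma 2** *Let $n\ge6$ and $\Lambda=(\log m)^{2/(n-1)}$. There is a function $\psi:\Omega\to\{\pm1\}$, constant on each cell, such that*

*(a) $|\int_U\psi|\le Cm^{-2}\nu^\beta$ for every union $U$ of $\nu$ convex subsets of $\Omega$;*

*(b) $|\int_A\psi|\le C\Lambda m^{-2}|A|^{1-2/n}$ for every convex $A\subset\Omega$.*

*Proof.* Choose the signs independently and uniformly. With $S$ ranging over the cells, put

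$$d(V,V')^2=\sum_S|(V\triangle V')\cap S|^2\le|V\triangle V'|\,\max_S|(V\triangle V')\cap S|. \tag{6}$$

Let $\mathcal V_1,\mathcal V_2,\dots$ be fixed families of measurable subsets of $\Omega$ with $\#\mathcal V_H\le e^H$. By Hoeffding's inequality,

$$\Big|\int_V\psi-\int_{V'}\psi\Big|\le3\sqrt H\,d(V,V')\qquad\text{for all }H\text{ and all }V,V'\in\mathcal V_H, \tag{7}$$

except with probability at most $\sum_H2e^{2H-9H/2}<\frac12$. We use one such sequence for (a) and one for (b), and fix a $\psi$ satisfying (7) for both.

*Part (a).* For $t=2^{-k}$, $k\ge1$, there is a family $\mathcal C_k$ of subsets of $\Omega$ with

$$\log\#\mathcal C_k\le C\left(2^{k(n-1)/2}+\log m\right)$$

and the following property. Each convex body $A\subset\Omega$ with $|A|\ge m^{-6}$ satisfies $A^t\subset\tilde A\subset A$ for some marked point and some $\tilde A\in\mathcal C_k$.

To see this, note that the semi-axes of the John ellipsoid of $A$ lie in $[cm^{-6},\sqrt n]$. Round the entries of the associated affine map to precision $c'm^{-6}$, with $c'$ small. This gives one of $m^{O(1)}$ affine maps $L$, with $\frac12B\subset L^{-1}A\subset2nB$. By Theorem 1, choose a net element within $t/4$ of $(1-t/2)L^{-1}A$. Comparison of support functions puts it between $(1-t)L^{-1}A$ and $L^{-1}A$. Its image under $L$ serves as $\tilde A$.

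Let $\mathcal V_H$ consist of the unions of at most $\nu$ members of $\mathcal C_k$, for all $\nu,k\ge1$ with $C\nu(2^{k(n-1)/2}+\log m)\le H$. If this $C$ is large, then $\#\mathcal V_H\le e^H$.

Given $U$, we may assume its constituents are closed and $\nu^\beta\le m^2$. Then $\nu\le m^4$, so discarding those of volume below $m^{-6}$ changes the integral by at most $m^{-2}$. Let $U_k$ be the union of the approximants in $\mathcal C_k$ of the remaining sets, and let $U_0=\emptyset$. Lemma 1, with $r=1$ and $r=1/m$, bounds the two factors in (6) and gives

$$d(U_k,U_{k-1})^2\le C\nu\,4^{-k}m^{1-n}.$$

For $k=1$ this follows directly from $d^2\le m^{-n}$. Sum (7) up to level $l$, and use Lemma 1 with $r=1$ for the remainder:

$$\Big|\int_U\psi\Big|\le m^{-2}+C\sqrt\nu\,2^{-l}+C\nu m^{(1-n)/2}\sum_{k=1}^l\left(2^{k(n-5)/4}+2^{-k}\sqrt{\log m}\right).$$

Choose $l$ with $2^l\le m^2\nu^{-2/(n-1)}<2^{l+1}$. Since $\nu^{2/(n-1)}\le m^{8/(n+3)}\le m$, we have $2^l\ge m/2$. As $n\ge6$, the sum is $O(2^{l(n-5)/4})$. Each of the last two terms is therefore $O(m^{-2}\nu^\beta)$.

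*Part (b).* We may take $A$ closed. Put $R=|A|^{1/n}$. If $(mR)^2\le2\Lambda$, the trivial bound $|A|$ suffices. Otherwise choose $l\ge1$ with $2^l\le(mR)^2/\Lambda<2^{l+1}$. For $t=2^{-k}$, $1\le k\le l$, we find a set $P_k\supset A$, cut from $\Omega$ by $O(t^{-(n-1)/2})$ half-spaces, with

$$|P_k\setminus A|\le CtR^n,\qquad\max_S|(P_k\setminus A)\cap S|\le CtRm^{1-n}. \tag{8}$$

It is enough to meet the two bounds separately and intersect the results.

If a convex body $A'$ contains a ball of radius $\delta$, then $|A'+\delta B|\le2^n|A'|$. Theorem 2, applied to $A'+\delta B$, then gives a polytope between $A'$ and $A'+2\delta B$ with $O((|A'|^{1/n}/\delta)^{(n-1)/2})$ facets.

For the first bound in (8), apply this with $\delta=t$ to an affine image $A'$ of $A$ between $B$ and $nB$, noting that $A'+2tB\subset(1+2t)A'$. For the second, apply it to $A$ itself with $\delta=tR$. Each outer parallel surface of $A$ has area at most $2n\,m^{1-n}$ in a cell, and integrating over the distance gives the bound. If $A$ contains no ball of radius $tR$, John's theorem puts it in a slab of thickness $2ntR$, and we use that slab instead.

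Finally, round each half-space outward on $\Omega$ to one of a fixed list of $m^{O(1)}$ half-spaces, adding volume at most $m^{-3n}$ each time. Since $t\ge m^{-2}$ and $R\ge1/m$, (8) survives. Let $\mathcal V_H$ consist of $\emptyset$ and the sets cut from $\Omega$ by at most $H/(C\log m)$ listed half-spaces.

With $P_0=\emptyset$, (6) and (8) give $d(P_k,P_{k-1})^2\le C4^{-k}R^{n+1}m^{1-n}$. For $k=1$ use $d^2\le|P_1|m^{-n}$ and $R\ge1/m$. Thus (7) yields

$$\Big|\int_A\psi\Big|\le C2^{-l}R^n+C\sqrt{\log m}\;R^{(n+1)/2}m^{(1-n)/2}2^{l(n-5)/4}\le C\Lambda m^{-2}R^{n-2}.\qquad∎$$

*Proof of Theorem 4.* Fix a smooth $\phi$ with range $[0,1]$, support in $(0,1)^n$ and integral at least $\frac12$. Let $m=\lfloor c\varepsilon^{-1/s}\rfloor$. On the cell with lowest corner $v$, define

$$f(x)=4\varepsilon\,\psi(x)\,\phi(m(x-v)).$$

For small $c$ we have $f\in F_s$. If $g$ has error at most $\varepsilon$, then $|g|\le5\varepsilon$ and $\int g\psi\ge\int f\psi-\varepsilon\ge\varepsilon$.

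The oscillation of $f$ is at least $4\varepsilon$, so $g$ is not constant. Its values differ by multiples of the common weight $a$. Hence $|a|\le10\varepsilon$ and $|b|\le15N\varepsilon$. Applying Lemma 2(a) to $\Omega$ and to each $U_j$ gives

$$\varepsilon\le\int g\psi\le C\varepsilon m^{-2}\sum_j\nu_j^\beta\le C\varepsilon m^{-2}N^{1-\beta}K^\beta.$$

This is (3). As $N\le K$, it implies $K\ge c\varepsilon^{-2/s}$.

If the parts of $U_j$ have disjoint interiors, their volumes sum to at most 1. Lemma 2(b) and Hölder's inequality then give $|\int_{U_j}\psi|\le C\Lambda m^{-2}\nu_j^{2/n}$. The same argument yields $N^{1-2/n}K^{2/n}\ge cm^2/\Lambda$, which is (4). ∎

### 4.2 UNRESTRICTED WEIGHTS

Parts with common boundary pieces can carry huge weights that cancel, so we can no longer estimate term by term. Instead we express an oscillatory integral of $g$ through the values of $g$ near facets and ridges (faces of dimension $n-2$).

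Repeated use of the divergence theorem on faces is standard [2], and the cancellation below is related to the additivity of curvature measures [14]. Chazelle [4] used saddle surfaces as obstacles to convex decomposition.

Fixing the unused coordinates, we may assume $n=2p+1$. For $w=(x,y,z)\in\Omega$ and a unit vector $u$, put

$$T(w,u)=\nabla Q-(\nabla Q\cdot u)u,\qquad D(w,u)=|T|^2+\lambda^{-1}.$$

For a full-dimensional polytope $P\subset\Omega$, let $\Gamma_P$ be the union of the sets (facet) × (outer unit normal) and (ridge) × (arc of outer unit normals). Let $\mu$ be $(n-1)$-dimensional Hausdorff measure on $\mathbf R^{2n}$.

**Lemma 3** *Let $g=\sum_ja_j\mathbf 1_{P_j}$, with full-dimensional polytopes $P_j\subset\Omega$ and real $a_j$. If $|g|\le M$ almost everywhere, then*

$$\Big|\int g\,e^{\mathrm i\lambda Q}\Big|\le\frac{CM}{\lambda^2}\sum_j\int_{\Gamma_{P_j}}\frac{d\mu}D.$$

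*Proof.* Write $E=e^{\mathrm i\lambda Q}$ and consider one polytope $P$. Since $\partial_zQ=1$,

$$\mathrm i\lambda\int_PE=\sum_Fu_z\int_FE,$$

where $u$ is the outer normal of the facet $F$. The field $V=T/D$ is tangent to $F$, and

$$\mathrm i\lambda E=\operatorname{div}_F(EV)+E\,(\mathrm i/D-\operatorname{div}_FV).$$

Put $\kappa(w,u)=u_z(\mathrm i/D-\operatorname{div}_FV)$. It is odd in $u$, and $|\kappa|\le C/D$.

Parametrize the unit circle normal to a ridge $R$ by arc length as $u(\theta)$. Let the adjacent facets have normals $u(\theta_1)$ and $u(\theta_2)$, with $0<\theta_2-\theta_1<\pi$. Their outer conormals along $R$ are $u'(\theta_1)$ and $-u'(\theta_2)$. Define

$$h(w,\theta)=u_z(\theta)\;V(w,u(\theta))\cdot u'(\theta).$$

This has period $\pi$ in $\theta$. Also $|\partial_\theta h|\le C/D$, because $T$ and $\partial_\theta T$ are bounded and $|T|^2\le D$. The divergence theorem on each facet now gives

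$$(\mathrm i\lambda)^2\int_PE=\sum_F\int_FE\kappa-\sum_R\int_RE\int_{\theta_1}^{\theta_2}\partial_\theta h\,d\theta. \tag{9}$$

Multiply (9) for $P_j$ by $a_j$ and sum. Off the facet hyperplanes $g$ is locally constant, so $|g|\le M$ at every such point.

*Facets.* Collect the terms lying in one hyperplane, with normal $u$. As $\kappa$ is odd, the coefficient of $E\kappa(w,u)$ at almost every $w$ is the jump of $g$ across the hyperplane. It has modulus at most $2M$ and vanishes outside the facets. The facet terms therefore total at most $CM\sum_j\sum_F\int_FD^{-1}$.

*Ridges.* Collect the terms lying in one $(n-2)$-flat, using a single parametrization $u(\theta)$. At almost every point $w$ of the flat, every facet hyperplane through $w$ contains the flat. Near such a $w$, each $P_j$ is empty, the whole space, a half-space, or a wedge with the flat as its edge.

For a wedge, let $I_j\subset\mathbf R/\pi\mathbf Z$ be its arc of normals. Put $W=\sum a_j\mathbf 1_{I_j}$, summed over the wedges. We must bound $\int_0^\pi W\,\partial_\theta h\,d\theta$.

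Take a small $\delta>0$ and count how many of the two points $w\pm\delta u'(\theta)$ lie in $P_j$. Apart from finitely many $\theta$, the count is $1-\mathbf 1_{I_j}(\theta)$ for a wedge and is independent of $\theta$ in the other cases. Hence

$$W(\theta)=\text{constant}-g(w+\delta u'(\theta))-g(w-\delta u'(\theta)),$$

so $W$ has essential oscillation at most $4M$.

Let $W_0=0$ if the arcs $I_j$ leave a set of positive measure uncovered. Otherwise let $W_0$ be any value that $W$ takes on an interval. In both cases $|W-W_0|\le4M\sum\mathbf 1_{I_j}$ almost everywhere. Since $\int_0^\pi\partial_\theta h\,d\theta=0$,

$$\Big|\int_0^\pi W\,\partial_\theta h\,d\theta\Big|=\Big|\int_0^\pi(W-W_0)\,\partial_\theta h\,d\theta\Big|\le CM\sum_j\int_{I_j}\frac{d\theta}D.$$

Integrating over $w$ and summing over the flats completes the proof. ∎

The next lemma says that a convex surface is seldom tangent to the saddles $Q=\text{constant}$.

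**Lemma 4** *For every full-dimensional polytope $P\subset\Omega$, the integral $\int_{\Gamma_P}D^{-1}d\mu$ is at most $C$ if $p=3$, and at most $C\log\lambda$ if $p=2$.*

*Proof.* The outward prisms of height 1 on the facets and the sectors of radius 1 on the ridges have disjoint interiors. They lie in $\Omega+B$, so $\mu(\Gamma_P)\le2|\Omega+B|$. We claim that

$$\mu\{(w,u)\in\Gamma_P:|T|\le\eta\}\le C\eta^p\qquad(0<\eta\le\tfrac12). \tag{10}$$

Let a bar denote the first $2p$ coordinates. On the set in (10), $u$ is parallel to $(x,-y,1)-T$. Thus $u_z\ne0$ and $\bar u/u_z=(x,-y)+O(\eta)$. Split the set into $G_+$ and $G_-$ according to the sign of $u_z$. We use Minty's parametrization [13],

$$\Phi(w,u)=\bar w+\xi,\qquad\xi=\bar u/|u_z|.$$

On $G_+$ we have $\Phi=(2x,0)+O(\eta)$, and on $G_-$ we have $\Phi=(0,2y)+O(\eta)$. Both images have volume $O(\eta^p)$ in $\mathbf R^{2p}$.

For two points $(w,u)$ and $(w',u')$ of the same set $G_\pm$, the supporting hyperplane inequalities read

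$$-(\bar w-\bar w')\cdot\xi\le\pm(z-z')\le-(\bar w-\bar w')\cdot\xi'.$$

They imply $(\bar w-\bar w')\cdot(\xi-\xi')\ge0$, and therefore

$$|\Phi-\Phi'|^2\ge|\bar w-\bar w'|^2+|\xi-\xi'|^2.$$

Since $\xi$ and $\xi'$ are bounded, they also imply $|z-z'|\le C|\bar w-\bar w'|$. Finally, $u$ is a Lipschitz function of $\xi$. So $\Phi$ has a $C$-Lipschitz inverse on each $\Phi(G_\pm)$. As $n-1=2p$, this proves (10).

The set where $|T|\le\lambda^{-1/2}$ contributes at most $C\lambda^{1-p/2}$ to the integral, and the set where $|T|>\frac12$ contributes at most $C$. Each of the $O(\log\lambda)$ dyadic ranges $|T|\asymp2^{-k}$ in between contributes at most $C2^{(2-p)k}$. ∎

*Proof of Theorem 5.* Treat the bias as one more part, equal to $\Omega$. Discard parts of volume zero and close the others, which changes $g$ only on a null set. We have $|g|\le5\varepsilon$ almost everywhere. Integration in $z$ gives $\int_\Omega\cos^2\lambda Q=\frac12$, so $\int g\cos\lambda Q\ge\varepsilon$.

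For $p=3$, Lemmas 3 and 4 give $\varepsilon\le C\varepsilon(K+1)\lambda^{-2}$. For $p=2$ the right side has an extra factor $\log\lambda$. ∎

The function (5) also measures the value of the third layer. With unions it needs only $O(\lambda)$ parts, against order $\lambda^2$ without them when $p=3$.

To see this, cut the circle into a large fixed number of equal arcs. Classify each coordinate by the arc containing its term of $\lambda Q$ modulo $2\pi$. This partitions $\Omega$ into $O(1)$ product sets $X$. On each, $f$ is within $\varepsilon$ of $(4-k_X)\varepsilon$ for some integer $0\le k_X\le8$. Each $\Omega\setminus X$ is a union of $O(\lambda)$ slabs, so

$$4\varepsilon-\varepsilon\sum_Xk_X\left(1-\mathbf 1_{\Omega\setminus X}\right)$$

is a network with common weight $\varepsilon$ and $O(\lambda)$ parts. Unions can thus help quadratically on particular functions, although by Theorem 4 they do not lower the worst-case order.

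## 5 FURTHER WORK

Our results concern the second layer. The polyhedra of Theorem 3 have many facets, and we do not claim a reduction in the total number of nodes or bits.

Three questions remain open here. The first is the exponent in dimensions 2, 3 and 4. The second is whether (4) persists when the parts of a union overlap. For Lipschitz functions, $n\ge6$ and $N=C_0/\varepsilon$, (2) and (3) place that exponent between $(3n+1)/(n+3)$ and $n/2+1$. The third is whether $\varepsilon^{-2/s}$ is still a lower bound when unions and unrestricted weights are allowed together.
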